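# On the Identifiability of Latent Models with Nonlinear Diffusion Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** A latent model explains one observed series as a sum of independent unobserved processes, and the identifiability theory of these sums has concentrated on linear components. Here the components are stationary scalar diffusions, finite but unknown in number, with unknown smooth drifts and unknown smooth positive diffusion coefficients. Each boundary is either inaccessible, or reflecting with coefficients that are smooth up to it. We prove that the law of the sum determines every component, up to order and additive constants, with exactly one exception: Ornstein–Uhlenbeck or Cox–Ingersoll–Ross components whose coefficients have the same slopes merge into one. The conclusion still holds when the sum is sampled at a fixed rate and is added to an independent stationary finitely dependent noise and an independent random walk, both of unknown law, provided that the characteristic function of the walk's steps vanishes on no interval. No moment conditions are required. We deduce the consistency of an extremum estimator under compactness and continuity conditions.

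## 1. Introduction

The components of a fitted model can only be interpreted if no other choice of components gives the data the same distribution. This is a delicate matter for *latent* models, in which we observe a single series of the form

$$S_t=X_t^{(1)}+\dots+X_t^{(K)}$$

and never see the independent processes on the right. The order of the terms cannot be recovered, and constants can be moved from one term to another. We therefore call the model identifiable if the law of $(S_t)$ determines $K$ and the law of each component up to these two operations.

In this paper we study this question when the components are scalar diffusions with unrestricted smooth dynamics. A Gaussian first-order autoregressive (AR(1)) process with positive coefficient is a sampled diffusion with linear drift and constant volatility. Sums of diffusions are thus the nonlinear counterpart of the sums of AR(1) processes used in sensor calibration. They allow a component to be bounded, skewed or bistable, or to have a volatility that depends on its level. Such sums are used in turbulence and finance (see e.g. Bibby et al., 2005).

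Guerrier and Molinari (2016) raised the question of whether latent models are identifiable in general. They studied it through the covariance function and the wavelet variance for combinations of AR(1) processes, white noise, quantization noise, moving averages, drifts and random walks. Gouriéroux and Jasiak (2023) identified the distributions of independent AR(1) sources when these outnumber the observed series. In both works the time series components are linear.

For nonlinear dynamics, the closest results concern other observation schemes. A single, directly observed diffusion is determined by its values at a fixed sampling rate (Hansen and Scheinkman, 1995; Hansen et al., 1998; Gobet et al., 2004). Schell and Oberhauser (2023) separate general independent processes from an invertible mixture, which a sum is not. Gassiat et al. (2022) separate a light-tailed dependent signal from an unknown noise, but do not decompose the signal. To our knowledge, it has not been known whether even two nonlinear diffusions are determined by their sum.

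We give a complete answer for any finite number of stationary diffusions satisfying the smoothness and boundary conditions below. Two ways of losing identifiability are classical. Ornstein–Uhlenbeck processes with a common rate add up to another such process, and the same holds for suitable Cox–Ingersoll–Ross processes (Shiga and Watanabe, 1973). We show that there are no others. We also show that nothing more is lost by sampling, by finitely dependent noise, or by a random walk satisfying a mild condition.

Section 2 defines the models and states the results. Section 3 discusses their consequences for estimation, and Section 4 concludes. All proofs are in Appendix A.

## 2. Injection of Latent Diffusion Models

We use three kinds of processes.

**(P1)** *Diffusion.* A stationary solution $(X_t)_{t\in\mathbb R}$ of
$$dX_t=b(X_t)\,dt+\sqrt{a(X_t)}\,dB_t$$
on an open interval $I$, with the boundary behaviour specified in (C2) below. Its stationary density is proportional to $a^{-1}\exp(\int 2b/a)$, which is assumed integrable.

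**(P2)** *Finitely dependent noise.* A strictly stationary sequence $(N_t)$ that is $m$-dependent for some finite $m$. This includes white noise, quantization noise, finite moving averages and their independent sums.

**(P3)** *Random walk.* A sequence $(R_t)$ with independent and identically distributed steps. The steps need not be centred or random, so a linear drift is included.

The latent models of interest, with $0\le K<\infty$, are the following.

**Model 1** $\;S_t=\sum_{k=1}^K X_t^{(k)}$ for $t\in\mathbb R$, where each $X^{(k)}$ is a (P1) process.

**Model 2** $\;W_t=S_t+N_t+R_t$ for $t\in\mathbb Z$.

The number $K$, the intervals, the coefficients, the range $m$ and the laws of $N$ and $R$ are all unknown. We impose the following conditions.

**(C1)** The processes in the sum are jointly independent.

**(C2)** For each diffusion, $a,b\in C^\infty(I)$ and $a>0$ on $I$. Any endpoint of $I$ that the process can reach is finite and instantaneously reflecting, and $a$ and $b$ extend smoothly to it.

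**(C3)** The characteristic function of the steps of $R$ does not vanish identically on any open interval.

Condition (C2) places no growth restriction at an inaccessible endpoint, and it allows $a$ to vanish at a reflecting one. Condition (C3) holds for all infinitely divisible steps, including constant ones, and for all steps with an exponential moment.

We call a diffusion *affine* if $a$ and $b$ are polynomials of degree at most one and $I=\{x\in\mathbb R:a(x)>0\}$. Its *type* is the pair of slopes $(a',b')$. It is an Ornstein–Uhlenbeck process if $a'=0$. Otherwise it is a Cox–Ingersoll–Ross process, up to translation and sign. A sum of independent affine diffusions of one type is an affine diffusion of that type. This is elementary for $a'=0$ and follows from Shiga and Watanabe (1973) for $a'\ne0$.

The *reduction* of a model is obtained by merging all affine components of the same type. A model is *reduced* if it equals its reduction. For Gaussian AR(1) components, this is the usual requirement that the autoregressive coefficients be distinct.

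**Theorem 2.1.** *Let $S$ and $\tilde S$ be two instances of* **Model 1** *satisfying (C1) and (C2). The following statements are equivalent.*

1. *The process $\tilde S$ has the law of $S+d$ for some constant $d$.*
2. *The two reductions have the same number of components and, after reordering, $\tilde X^{(k)}$ has the law of $X^{(k)}+d_k$ for some constants $d_k$.*

The proof is given in Appendices A.1 to A.5. The state interval, drift and volatility of every non-affine component are thus determined up to translation. No separation between components is needed, and several of them may have the same law.

The proof starts from an operator that intertwines the hidden dynamics of two models with the same law. Commutators of the generator with the observed sum then give further functions of the hidden state that have the same law in both models. These commutators form the *estimation algebra* of nonlinear filtering (Mitter, 1979; Brockett and Clark, 1980).

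If one of these functions is not quadratic in the natural coordinate, it lets us count the components lying in certain regions. The generating polynomial of the counts is a product with one factor per component, and unique factorization gives a component common to both models. Rajan (2004) uses factorization in a similar spirit for tensor products of representations. If all the functions are quadratic, an analysis of the boundaries shows that the components are affine.

The next result concerns the series that is actually recorded.

**Theorem 2.2.** *Let $W$ and $\tilde W$ be two instances of* **Model 2** *satisfying (C1) to (C3), and suppose that their sequences of first differences have the same law. Then:*

*(i) their diffusion components satisfy statement 2 of Theorem 2.1;*

*(ii) the steps of $R$ and $\tilde R$ have the same law;*

*(iii) there is a constant $d$ such that, for every $n$, the characteristic functions of $(\tilde N_1,\dots,\tilde N_n)$ and $(N_1+d,\dots,N_n+d)$ agree near the origin. In particular, $\tilde N$ has the law of $N+d$ if $\mathbb E\,e^{\varepsilon|N_0|}<\infty$ for some $\varepsilon>0$.*

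The proof can be found in Appendix A.6. It extends to hidden processes the observation of Hansen and Scheinkman (1995) that reversibility rules out aliasing.

**Remark 2.1.** *The components cannot be replaced by arbitrary smooth functions of diffusions. Let $Z^{(1)},Z^{(2)}$ be independent centred Ornstein–Uhlenbeck processes with unit variance and a common rate. By rotation invariance, the law of $(Z^{(1)}+\cos\alpha)^2+(Z^{(2)}+\sin\alpha)^2$ does not depend on $\alpha$. The variances of the two terms do depend on it.*

## 3. Consistency of Extremum Estimators for Latent Diffusion Models

Theorem 2.2 uses the whole law of the series. We now discuss what this means for the choice of an estimator.

### 3.1. Estimators Based on Second Moments

Let $Z$ be a centred Ornstein–Uhlenbeck process with covariance $e^{-|t|}$. Then $Z+Z^3$ is a single diffusion satisfying (C2), and its covariance is $16e^{-|t|}+6e^{-3|t|}$. This is also the covariance of a sum of two Ornstein–Uhlenbeck processes. Once nonlinear components are allowed, autocovariances and wavelet variances therefore cannot even determine $K$.

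### 3.2. Estimators Based on Characteristic Functions

For a family of models indexed by $\theta\in\Theta$, let $\phi_n(u;\theta)$ be the characteristic function of $n$ consecutive differences of $W$. Let $\hat\phi_n(u)$ be its empirical version, computed from the overlapping blocks of a series of length $T$ and set to zero if $n\ge T$. With $\mu_n$ the standard Gaussian measure on $\mathbb R^n$, define

$$\hat\theta_T\in\operatorname*{argmin}_{\theta\in\Theta}\ \sum_{n\ge1}2^{-n}\int\big|\hat\phi_n(u)-\phi_n(u;\theta)\big|^2\,\mu_n(du).$$

Estimators of this kind are classical (see e.g. Feuerverger, 1990). We need two regularity conditions.

**(C4)** $\Theta$ is a compact metric space whose points index instances of **Model 2** satisfying (C1) to (C3).

**(C5)** The map $\theta\mapsto\phi_n(u;\theta)$ is continuous for all $n$ and $u$.

The space $\Theta$ may be infinite-dimensional, and $K$ may vary over it.

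**Corollary 3.1.** *Assume (C4) and (C5), and let $\theta_0\in\Theta$ generate the data. Almost surely, every limit point of $(\hat\theta_T)$ is related to $\theta_0$ by conclusions (i) to (iii) of Theorem 2.2. If $\theta_0$ is the only such point of $\Theta$, then $\hat\theta_T\to\theta_0$ almost surely.*

The proof is in Appendix A.7.

## 4. Conclusion

Under (C1) and (C2), a finite sum of stationary scalar diffusions has a unique decomposition once affine components of equal type are merged. Under (C3), this decomposition is still determined by one discretely sampled series that also contains finitely dependent noise and a random walk. Linearity is therefore not needed for identifiability, and within this class the only failures occur among affine components.

The results do not cover dependent components, jumps, non-smooth coefficients, AR(1) components with negative coefficients or spatial models. They also give no rates of convergence.

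## Appendix A: Proofs

### A.1. Preliminaries

For one diffusion, set $z=\int dx/\sqrt{a(x)}$. Let $J$ be the range of $z$, let $h:J\to I$ be the inverse map, and write $X_t=h(Z_t)$. Denote the stationary density of $Z$ by $\psi^2$, with $\psi>0$. Then

$$h'=\sqrt{a}\circ h>0,\qquad h''=\tfrac12a'\circ h,\qquad b\circ h=\tfrac12h''+h'\psi'/\psi. \tag{A.1}$$

We use the following standard facts (Itô and McKean, 1965; Fukushima, 2014).

**(F1)** The generator of $Z$ acts as $L=\frac12\partial^2+(\psi'/\psi)\partial$. An endpoint of $J$ is accessible exactly when $\psi^{-2}$ is integrable near it, and it is then finite. The paths are continuous in $J$ with its accessible endpoints added.

**(F2)** The semigroup $P_t=e^{tL}$ is self-adjoint on $L^2(\psi^2dz)$. Its Dirichlet form is $\frac12\int|g'|^2\psi^2$, defined on all locally absolutely continuous $g\in L^2(\psi^2dz)$ for which it is finite. Hence $P_t$ is nonnegative definite, injective and analytic in $t>0$. As $t\to\infty$ it converges strongly to the projection on the constants.

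**(F3)** For $\lambda>0$, the resolvent $(\lambda-L)^{-1}$ has kernel $g_-(z\wedge z')\,g_+(z\vee z')$ with respect to $\psi^2dz$, where $g_\pm>0$.

For a sum $S$, we also write $P_t$ for the product semigroup and $S$ for the function $\sum_kh_k(z_k)$. For times $t_0<\dots<t_n$ with gaps $\tau_j=t_j-t_{j-1}$,

$$\Psi(u;\tau):=\mathbb E\exp\Big(i\sum_{j=0}^nu_jS_{t_j}\Big)=\big\langle1,\,e^{iu_0S}P_{\tau_1}e^{iu_1S}\cdots P_{\tau_n}e^{iu_nS}1\big\rangle. \tag{A.2}$$

This is real-analytic in $\tau\in(0,\infty)^n$. It tends to $\prod_j\mathbb E\,e^{iu_jS_0}$ when all gaps tend to infinity.

**Lemma A.1.** *Let $Y$ and $\tilde Y$ be processes on $\mathbb R$ that are continuous in probability.*

*(a) Suppose there is a $\delta>0$ such that their joint characteristic functions, at any number of distinct times, agree whenever all $|u_j|<\delta$. Then $Y$ and $\tilde Y$ have the same law. If the agreement is only known for $\sum_ju_j=0$, their increments have the same law.*

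*(b) If $X$ is a (P1) process satisfying (C2) and independent of $Y$ and of $\tilde Y$, and $Y+X$ has the law of $\tilde Y+X$, then $Y$ has the law of $\tilde Y$.*

*Proof.* (a) Split each frequency $u_j$ into equal parts of size less than $\delta$. Place the parts at distinct times and let these times tend to $t_j$.

(b) Choose $\delta$ such that $\mathbb E\,e^{iuX_0}\neq0$ for $|u|<\delta$. For such frequencies, expression (A.2) for $X$ is analytic in the gaps and has a nonzero limit. It is therefore nonzero on a dense set of gaps. Cancel it there, extend by continuity, and apply (a). □

### A.2. Matched functions

In Appendices A.2 to A.4, $S$ and $\tilde S$ are nonempty sums with the same law. We index their components by disjoint sets $\mathcal A$ and $\mathcal B$, and put $\Omega=\prod_{k\in\mathcal A}J_k$ and $\tilde\Omega=\prod_{k\in\mathcal B}J_k$. The models *share a component* if, for some $k\in\mathcal A$ and $l\in\mathcal B$, the process $X^{(l)}$ has the law of a translate of $X^{(k)}$.

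Consider the vectors $e^{iu_0S}P_{\tau_1}\cdots P_{\tau_n}e^{iu_nS}1$. By self-adjointness, the inner product of two of them is of the form (A.2). Sending each to its counterpart in the second model therefore defines an isometry between their closed spans. These spans reduce the semigroups and the operators $e^{iuS}$ and $e^{iu\tilde S}$. Extending the isometry by zero gives a bounded operator $U$ between the two $L^2$ spaces such that

$$UP_t=\tilde P_tU,\qquad Ue^{iuS}=e^{iu\tilde S}U,\qquad U1=1,\qquad U^*1=1.$$

Call real Borel functions $F$ on $\Omega$ and $\tilde F$ on $\tilde\Omega$ *matched* if $Ue^{iuF}=e^{iu\tilde F}U$ for all $u\in\mathbb R$. Linear combinations and pointwise limits of matched pairs are matched.

If $(F_n,\tilde F_n)_{n\ge1}$ are matched, the monotone class theorem gives $Ug(F_1,F_2,\dots)=g(\tilde F_1,\tilde F_2,\dots)U$ for every bounded Borel $g$. Moving $U$ through a product such as (A.2) then shows that

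$$\big(F_n(Z_t)\big)_{n,t}\ \text{ and }\ \big(\tilde F_n(\tilde Z_t)\big)_{n,t}\ \text{ have the same law}, \tag{A.3}$$

where $Z$ and $\tilde Z$ are the vectors of hidden states.

A *family* $f=(f_k)_{k\in\mathcal A\cup\mathcal B}$ consists of one real function on each $J_k$. It is matched if $\sum_{k\in\mathcal A}f_k(z_k)$ and $\sum_{k\in\mathcal B}f_k(z_k)$ are matched. Operations on families are componentwise, and we often omit the index $k$. Let $\mathcal F$ be the vector space of smooth matched families. It contains $h$.

Multiplication by $\psi$ maps $L^2(\psi^2dz)$ unitarily onto $L^2(dz)$ and leaves multiplication operators unchanged. It turns $-L$ into a self-adjoint realization of

$$H=-\tfrac12\partial^2+V,\qquad V=\psi''/(2\psi).$$

Whenever $H$ appears we use this representation, keeping the name $U$.

**Lemma A.2.**

*(a) If $f,g\in\mathcal F$, then $f'g'\in\mathcal F$.*

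*(b) The linear span of the products in (a) is stable under multiplication by $q''$, for every $q\in\mathcal F$.*

*(c) If $q\in\mathcal F$ and $q''$ equals the same constant $c$ on all components, then $q'V'+2cV\in\mathcal F$.*

*Proof.* Let $\mathfrak g$ be the space of families $(Q_k)$ of ordinary differential operators with smooth coefficients such that

$$U\sum_{k\in\mathcal A}Q_k\,\xi=\sum_{k\in\mathcal B}Q_k\,U\xi\quad\text{as distributions on }\tilde\Omega,\qquad\text{for all }\xi\in C_c^\infty(\Omega).$$

Differential operators preserve $C_c^\infty(\Omega)$, so two such identities can be composed. Operators in different variables commute, and hence $\mathfrak g$ is closed under componentwise commutators. It contains $H$ because $U$ intertwines the semigroups.

A smooth real family $f$ belongs to $\mathcal F$ if and only if multiplication by $f$ belongs to $\mathfrak g$. One direction follows by differentiating in $u$. For the other, $C_c^\infty$ is a core for multiplication by a continuous function. Thus $U$ intertwines the two self-adjoint multiplication operators, and hence their unitary groups.

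Now $[f,H]=f'\partial+\frac12f''$, so $[[f,H],g]=f'g'$. This proves (a). Statement (b) follows from (a) and the identity

$$2q''f'g'=(q'f')'g'+(q'g')'f'-(f'g')'q'.$$

For (c), we have $[[q,H],H]=c\,\partial^2+q'V'$, and it suffices to add $2cH$. □

### A.3. A non-quadratic matched function gives a shared component

Given a smooth function $\rho$ and a number $r$, define the *label* of a point $z$ by

$$\ell(z)=\big(\operatorname{sgn}\rho'(z),\ \operatorname{sgn}(\rho(z)-r)\big)$$

if both entries are nonzero, and by $\ell(z)=0$ otherwise. There are four possible nonzero labels. The first lemma concerns a single diffusion.

**Lemma A.3.** *Suppose that $\Lambda=\rho^{-1}(r)\subset J$ is nonempty, that $\rho'\ne0$ on $\Lambda$, and that $\Lambda$ does not accumulate at an accessible endpoint. Then the functions $\mathbb E[G\mid Z_0=\cdot\,]$, where $G$ is a function of finitely many labels $\ell(Z_t)$ with $t\ge0$, are dense in $L^2(\psi^2dz)$.*

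*Proof.* Let $\mathcal K$ be the closure of this space of functions, and let $\mathcal G$ be the completed $\sigma$-field generated by the labels at times $t\ge0$. The space $\mathcal K$ is invariant under $P_t$. It contains $\mathbb E[G\mid Z_0=\cdot\,]$ for every bounded $\mathcal G$-measurable $G$.

Number the intervals of $J\setminus\Lambda$ from left to right by consecutive integers, and let $\iota(z)$ be the number of the interval containing $z$. On $[0,t]$ the path is uniformly continuous and meets finitely many points of $\Lambda$. Near each of them $\rho'$ has constant sign. Hence, almost surely, for all sufficiently fine dyadic partitions $(t_j)$ of $[0,t]$,

$$\iota(Z_t)-\iota(Z_0)=\frac12\sum_j\epsilon_j(\eta_{j+1}-\eta_j).$$

Here $(\epsilon_j,\eta_j)=\ell(Z_{t_j})$, and terms involving a zero label are omitted. The left side is therefore $\mathcal G$-measurable.

By the ergodic theorem, $n^{-1}\sum_{t=1}^n\arctan(\iota(Z_t)-\iota(Z_0))$ converges almost surely to the value at $j=\iota(Z_0)$ of the strictly decreasing function $j\mapsto\int\arctan(\iota(z)-j)\psi^2dz$. Thus $\iota(Z_0)$ is $\mathcal G$-measurable.

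Fix $z_0\in\Lambda$. It follows that $\mathcal K$ contains $\mathbf 1_{\{z<z_0\}}$ and is invariant under multiplication by this function. The same invariance holds for $\mathcal K^\perp$. It thus suffices to show that any $v\in\mathcal K^\perp$ supported on one side of $z_0$, say the right, is zero.

By (F3), the function $(\lambda-L)^{-1}v$ is a constant multiple of $g_->0$ to the left of $z_0$. It is orthogonal to $\mathbf 1_{\{z<z_0\}}$, so it vanishes there. This holds for all $\lambda>0$. By the spectral theorem, $g(L)v$ vanishes to the left of $z_0$ for every bounded Borel $g$.

For $M>0$, set $v_n=(L/M)^n\mathbf 1_{[-M,0]}(L)v$. Then $\|v_n\|\le\|v\|$ and $Lv_n=Mv_{n+1}$. Hence $\beta(z)=\sup_n(|v_n(z)|+|v_n'(z)|)$ is locally bounded. Integrating these equations from $z_0$ gives $\beta(z)\le C\int_{z_0}^z\beta$ on each compact interval $[z_0,z_1]\subset J$. By Gronwall's inequality, $v_0=0$. Letting $M\to\infty$ gives $v=0$. □

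**Lemma A.4.** *Let $f\in\mathcal F$, and suppose that $f''$ has a limit in $[-\infty,\infty]$ at every accessible endpoint. If $f''$ is nonconstant on some $J_k$, then the models share a component.*

*Proof.* **Step 1: counting labels.** Put $\rho=f''$. By Lemma A.2(a) and (b), $\mathcal F$ contains $h'^2\rho^{n+1}$ and $h''h'^2\rho^{n+1}$ for all $n\ge0$. It therefore contains

$$h'\,(h'^2\rho^{n+1})'-2h''h'^2\rho^{n+1}=(n+1)\,h'^3\rho'\rho^n.$$

Thus every moment of the signed measure

$$\nu_z=\sum_{k\in\mathcal A}h_k'(z_k)^3\rho_k'(z_k)\,\delta_{\rho_k(z_k)}$$

is matched with its counterpart for $\mathcal B$. A finitely supported signed measure is determined by its moments. It is a Borel function of them by the Lusin–Souslin theorem.

Give the index $1$ to a component on which $\rho$ is nonconstant. By Sard's theorem, we can choose $r\in\rho_1(J_1)$ that is a regular value of every $\rho_k$ and is not the limit of any $\rho_k$ at an accessible endpoint. Define the labels using $\rho$ and $r$.

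Each level set of $\rho_k$ contains only countably many points where $\rho_k'\ne0$. Hence, for almost every $z$, the numbers $\rho_k(z_k)$ with $\rho_k'(z_k)\ne0$ are distinct. They are then the atoms of $\nu_z$, and the signs of their masses are the signs of $\rho_k'(z_k)$. The number of components carrying each nonzero label can therefore be read from $\nu_z$, by the same rule in both models.

By (A.3), the process formed by the sum and these four counts has the same law in both models. The rest of the proof uses only this symmetric fact, so we may assume $1\in\mathcal A$.

**Step 2: factorization.** Take real times $t_1<\dots<t_n$, with $n\ge2$ and all gaps at most one. Introduce a variable $y_{j,p}$ for each $j$ and each nonzero label $p$, and set $y_{j,0}=1$. Define

$$\Phi_k(y;u)=\mathbb E\Big[e^{iuX_0^{(k)}}\prod_{j=1}^ny_{j,\ell(Z^{(k)}_{t_j})}\Big],\qquad\varphi_k(u)=\mathbb E\,e^{iuX_0^{(k)}}.$$

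The polynomial $\Phi_k$ has degree at most one in each block $y_j=(y_{j,p})_p$. By Step 1 and independence,

$$\prod_{k\in\mathcal A}\Phi_k(y;u)=\prod_{k\in\mathcal B}\Phi_k(y;u). \tag{A.4}$$

Choose a nonzero label $p$ whose probability for component $1$ is strictly between $0$ and $1$. Such a label exists because $\rho_1$ crosses $r$. If $g$ is its centred indicator, the covariance $C(t)=\|P_{t/2}g\|^2$ is positive and nonincreasing, by (F2). Write $\partial_j=\partial/\partial y_{j,p}$. At $y=(1,\dots,1)$, the quantity

$$\Phi_1\,\partial_j\partial_{j+1}\Phi_1-\partial_j\Phi_1\,\partial_{j+1}\Phi_1 \tag{A.5}$$

differs from $C(t_{j+1}-t_j)\ge C(1)$ by at most $4\,\mathbb E|e^{iuX_0^{(1)}}-1|$. There is thus a $\delta>0$, independent of the times, such that (A.5) and all the $\varphi_k(u)$ are nonzero for $|u|<\delta$.

Fix such a $u$. Then $\Phi_1$ depends on every block, and it is irreducible over $\mathbb C$. Indeed, in a factorization each block occurs in exactly one factor. A nontrivial factorization would separate two consecutive blocks, which would make (A.5) vanish.

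By (A.4) and unique factorization, $\Phi_1$ divides $\Phi_l$ for some $l\in\mathcal B$. The quotient has degree zero in every block, so

$$\Phi_1(y;u)/\varphi_1(u)=\Phi_l(y;u)/\varphi_l(u). \tag{A.6}$$

For this fixed $u$, one index $l$ works for all finite sets of times. Otherwise, choose for each $l$ a set on which (A.6) fails, and include all these sets in one set with gaps at most one. Identity (A.6) holds on this larger set for some $l$. It passes to subsets on setting blocks of variables equal to one, which is a contradiction.

Since $\mathcal B$ is finite, a single $l$ works along a sequence of nonzero numbers $u_n\to0$. By continuity, it also works for $u=0$.

**Step 3: from labels to values.** By (A.6) at $u=0$, components $1$ and $l$ have label processes with the same law. In particular, $\rho_l$ takes values on both sides of $r$. Lemma A.3 therefore applies to both components.

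Let $G,G'$ be real functions of finitely many labels at nonnegative times. Let $\check G$ be $G$ evaluated on the time-reversed path. Reversibility and the Markov property give

$$\big\langle\mathbb E[G\mid Z_0],\ e^{iuh}\,\mathbb E[G'\mid Z_0]\big\rangle=\mathbb E\big[\check G\,e^{iuX_0}\,G'\big].$$

Taking $u=0$, we see that the map $\mathbb E[G\mid Z_0^{(1)}]\mapsto\mathbb E[G\mid Z_0^{(l)}]$ extends to a unitary operator $U_1$. This operator intertwines the two semigroups and sends $1$ to $1$. Taking $u=u_n$ and using (A.6), we see that $U_1^*e^{iuh_l}U_1$ is a scalar multiple of $e^{iuh_1}$.

The real numbers $u$ with this last property form a closed subgroup of $\mathbb R$. It contains every $u_n$, so it is all of $\mathbb R$. The scalar is a continuous character, and so equals $e^{iud}$ for some $d$. By (A.2), $X^{(l)}$ has the law of $X^{(1)}+d$. □

### A.4. Boundaries

The commutators of Lemma A.2 do not detect an endpoint at which $h$ and $V$ are regular. We detect it with the standard geometric optics approximation and the method of images.

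**Lemma A.5.** *Let $q\in\mathcal F$ be a polynomial of degree at most two on each $J_k$. Call a finite endpoint $e$ of $J_k$ a* wall *if $q_k'(e)\ne0$, and suppose that $V_k$ extends smoothly to every wall. If there is a wall, then the models share a component.*

*Proof.* On each component put $y_s(z)=z+sq'(z)$. Choose small disjoint neighbourhoods of the walls, on which $q'\neq0$ and which leave out an open subinterval of $J$.

For $|s|\le\varepsilon$, with $\varepsilon$ small, $y_s$ is an increasing affine map. It fixes every finite endpoint that is not a wall. The points that it carries beyond a wall, their images and the mirror images of these all lie in the chosen neighbourhood of that wall. Define

$$q_s(z)=\begin{cases}q(2e-y_s(z))&\text{if }y_s(z)\text{ lies beyond the wall }e,\\ q(y_s(z))&\text{otherwise.}\end{cases}$$

**Step 1: $q_s$ is matched.** On each component let $T_\lambda=e^{-isH/\lambda}e^{i\lambda q}$. The operator $U$ intertwines the tensor products of the unitary operators $T_\lambda^*e^{iuq}T_\lambda$. It thus suffices to show that, on each component,

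$$T_\lambda^*e^{iuq}T_\lambda\to e^{iuq_s}\quad\text{strongly as }\lambda\to\infty. \tag{A.7}$$

Take $\xi\in C_c^\infty(J)$ such that $y_s(\operatorname{supp}\xi)$ lies either inside $J$ or strictly beyond a single wall. Such functions span a dense subspace. For $t$ between $0$ and $s$, define $w=Ae^{i\lambda\vartheta}$ on $\mathbb R$ by

$$A(t,y_t(z))=(1+tq'')^{-1/2}\xi(z),\qquad\vartheta(t,y_t(z))=q(z)+\tfrac12t\,q'(z)^2.$$

Then $\vartheta_t+\frac12\vartheta_y^2=0$ and $A_t+\vartheta_yA_y+\frac12\vartheta_{yy}A=0$. Consequently,

$$i\,w_t+(2\lambda)^{-1}w_{yy}=(2\lambda)^{-1}A_{yy}e^{i\lambda\vartheta}.$$

If the support stays inside $J$, put $v=w$.

Suppose instead that it crosses the wall $e$. Since $\psi''=2V\psi$, the function $\psi$ extends smoothly to $e$, with at most a simple zero there. A function $v$ that is smooth up to $e$ and vanishes near the other endpoint belongs to the domain of $H$ if $v'\psi-v\psi'=0$ at $e$. Indeed, $v/\psi$ is then smooth up to $e$. In the form of (F2), the boundary term $\psi^2(v/\psi)'g$ tends to zero, because a function $g$ of finite energy is bounded near $e$ if $\psi(e)\ne0$ and is $O(|z-e|^{-1/2})$ otherwise.

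If $\psi(e)=0$, put $v(t,y)=w(t,y)-w(t,2e-y)$ for $y\in J$. If $\psi(e)\neq0$, put

$$v(t,y)=w(t,y)+w(t,2e-y)+\frac{2\psi'(e)}{\psi(e)}\,w(t,e)\,\lambda^{-1}\zeta(\lambda(y-e)),$$

where $\zeta\in C_c^\infty(\mathbb R)$ satisfies $\zeta(0)=0$ and $\zeta'(0)=1$.

In all cases $v(t,\cdot)$ is in the domain of $H$, and $v(0,\cdot)=e^{i\lambda q}\xi$. Moreover,

$$\|i\,v_t-\lambda^{-1}Hv\|=O(\lambda^{-1/2})$$

uniformly in $t$. Here we use that $V$ is bounded on the supports and that $w_t(t,e)=O(\lambda)$. We also use that $\lambda^{-1}\zeta(\lambda\,\cdot)$ and its second derivative have $L^2$ norms $O(\lambda^{-3/2})$ and $O(\lambda^{1/2})$.

Duhamel's formula now gives $T_\lambda\xi=v(s,\cdot)+o(1)$. At time $s$, the function $v$ consists of the direct term alone or of the reflected term alone. Replacing $\xi$ by the smooth function $e^{iuq_s}\xi$ therefore multiplies $v(s,\cdot)$ by $e^{iuq}$. Hence $\|e^{iuq}T_\lambda\xi-T_\lambda e^{iuq_s}\xi\|\to0$, which proves (A.7).

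**Step 2: smoothing.** Take a smooth $\omega\ge0$ supported in $[-\varepsilon,\varepsilon]$, with $\omega(0)>0$. Put $f=\int q_s\,\omega(s)\,ds$. This family is matched, as a pointwise limit of Riemann sums.

Since $q(2e-y)=q(y)-2q'(e)(y-e)$, each $f_k$ is a polynomial of degree at most two plus one correction for each wall. The correction for $e$ is supported near $e$, where it equals

$$-2q'(e)\,q'(z)\int_{\pm(s-s_0(z))>0}\big(s-s_0(z)\big)\,\omega(s)\,ds,\qquad s_0(z)=\frac{e-z}{q'(z)}.$$

The sign is that of $s_0$, which is constant on $J$ near $e$. The correction is smooth up to $e$ and is nonzero close to $e$. All corrections vanish on an open subinterval of $J$. Thus $f\in\mathcal F$, and $f''$ has limits at all finite endpoints and is nonconstant on any component with a wall. Lemma A.4 applies. □

### A.5. Proof of Theorem 2.1

Statement 2 implies statement 1, because reduction does not change the sum.

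Conversely, assume statement 1 and reduce both models. Using Lemma A.1(b), remove shared components until none is left. The remaining sums still have the same law up to a constant. If one of them is empty, the other is constant and hence also empty, and the proof is complete.

Suppose, for a contradiction, that both are nonempty. After translating one component, they have the same law and share no component.

**Step 1: reduction to a common constant value of $h''$.** By (A.1) and (C2), $h''$ has a limit at each accessible endpoint. By Lemma A.4, it is constant on each component. By Lemma A.2(b), $h'^2p(h'')\in\mathcal F$ for every polynomial $p$.

On a component with $h''=c\neq0$, the function $h'^2/(2c)-h$ is constant. By interpolation, $\mathcal F$ therefore contains $h\,\mathbf 1_{\{h''=c\}}$, up to a constant on each component, for every $c\ne0$. Subtracting these families from $h$ gives the same conclusion for $c=0$.

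By (A.3), the partial sums over the components with $h''=c$ have the same law in the two models, up to a constant. Choose a value of $c$ that occurs. It then occurs in both models. Discard the other components, translate one of those remaining, and construct $U$ and $\mathcal F$ afresh. Changing the sign of both sums if necessary, we may assume $c\ge0$.

By Lemma A.2(c), $f=h'V'+2cV$ belongs to $\mathcal F$. By (A.1), $\psi'/\psi=(b\circ h-c/2)/h'$. Near an accessible endpoint $e$, the function $f''$ is therefore a smooth function divided by a power of $z-e$, and so has a limit in $[-\infty,\infty]$. By Lemma A.4,

$$h'V'+2cV\ \text{ is a polynomial of degree at most two on each component.} \tag{A.8}$$

Below we use Sturm's comparison theorem in the following form. Since $\psi''=2V\psi$ and $\psi>0$, the function $V$ cannot have a negative limit, finite or infinite, at an infinite endpoint.

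**Step 2: the case $c=0$.** Here $h'$ is a positive constant on each component, and $V$ is a polynomial of degree at most three. Lemma A.5 with $q=h$ shows that every $J_k$ equals $\mathbb R$.

If $V$ were constant, there would be no positive solution $\psi\in L^2(\mathbb R)$. Sturm's theorem leaves only $V=\frac12\kappa^2z^2+\text{const}$ with $\kappa>0$, after a translation of $z$.

Put $\psi_0=e^{-\kappa z^2/2}$. The Wronskian $w=\psi'\psi_0-\psi\psi_0'$ satisfies $w'=E\psi\psi_0$ for a constant $E$. For large $|z|$, the function $\psi$ is positive, convex and square integrable, so $\psi$ and $\psi'$ are bounded. Hence $w\to0$ at both ends. This forces $E=0$ and $w=0$. Thus $\psi$ is a multiple of $\psi_0$, and every component is an Ornstein–Uhlenbeck process.

**Step 3: the case $c>0$.** Choose the origin of each coordinate so that $h'=cz$. Then $J\subset(0,\infty)$, and (A.8) gives

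$$V=v_{-2}z^{-2}+v_0+v_1z+v_2z^2,$$

with coefficients depending on the component. Lemma A.5 with $q=h$ shows that every $J_k$ equals $(0,\infty)$.

We have $f/c=2v_0+3v_1z+4v_2z^2$. By Lemma A.2(a), $\mathcal F$ is stable under $z\partial$. It thus contains $3v_1z+8v_2z^2$ and $3v_1z+16v_2z^2$, and hence $q=v_1z$. By Lemma A.2(c), it contains the rational family $v_1V'$. Lemma A.4 then gives $v_1v_{-2}=0$ on each component. So $V$ is smooth at $0$ whenever $q'\ne0$. Lemma A.5, applied to this $q$, shows that $v_1=0$ on all components.

Fix one component and put $\eta=z\psi'/\psi$. We claim that

$$\eta=\gamma+O(z^2)\ \text{ as }z\to0,\qquad\text{where }\gamma(\gamma-1)=2v_{-2}. \tag{A.9}$$

If $0$ is accessible, the expansion follows from $\eta=(b\circ h)/c-\frac12$ and (C2). In the equation $z\eta'=\eta-\eta^2+2z^2V$, the right side has a limit at $0$. This limit must be zero because $\eta$ is bounded, which gives the equation for $\gamma$.

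If $0$ is inaccessible, we use the Frobenius expansion of $\psi''=2V\psi$. Since $\psi>0$, the indicial roots are real, say $\frac12\pm\nu$ with $\nu\ge0$. One solution is $z^{1/2+\nu}$ times an even analytic function that is nonzero at $0$. Any independent solution is asymptotic to a multiple of $z^{1/2-\nu}$, or of $\sqrt z\log z$ if $\nu=0$. Its inverse square is integrable at $0$, which (F1) excludes. This proves (A.9).

Square integrability of $\psi$ gives $\gamma>-\frac12$, and Sturm's theorem gives $v_2\ge0$. Put $\kappa=\sqrt{2v_2}$ and $\psi_0=z^\gamma e^{-\kappa z^2/2}$. The Wronskian again satisfies $w'=E\psi\psi_0$ for a constant $E$. By (A.9), $w=O(z^{2\gamma+1})$, so $w\to0$ at the origin.

If $\kappa=0$, then $E=2v_0\ge0$ by Sturm's theorem. In that case $\psi/z^\gamma$ is nondecreasing, which contradicts $\psi\in L^2$. Thus $\kappa>0$. As in Step 2, $w\to0$ at infinity and $\psi$ is a multiple of $\psi_0$. In the coordinate $x=cz^2/2\in(0,\infty)$, formula (A.1) gives

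$$a(x)=2cx,\qquad b(x)=c\,(\gamma+\tfrac12)-2\kappa x.$$

Every component is therefore a translated Cox–Ingersoll–Ross process.

**Step 4: conclusion.** In both cases, all components are affine with $a'=2c$. Since the models are reduced, the slopes $b_k'<0$ are distinct within each model. The covariance of either sum is

$$\sum_k\operatorname{Var}(X_0^{(k)})\,e^{b_k'|t|}.$$

By linear independence of exponentials, the pairs $(b_k',\operatorname{Var}X_0^{(k)})$ are the same in the two models. An affine diffusion satisfies $b(\mathbb EX_0)=0$ and $a(\mathbb EX_0)=-2b'\operatorname{Var}X_0$. It is thus determined up to translation by its type and its variance. The models therefore share a component, which is a contradiction. □

### A.6. Proof of Theorem 2.2

Choose $m$ such that both noises are $m$-dependent. Let $\varphi$ and $\chi$ be the characteristic functions of $N_0$ and of a step of $R$. Choose $\delta>0$ such that the characteristic functions of $N_0,\tilde N_0,S_0,\tilde S_0$ have no zero in $(-\delta,\delta)$.

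Take integer times $t_0<\dots<t_n$ with gaps $\tau_j>m$. Take frequencies with $|u_j|<\delta$ and $\sum_ju_j=0$, and put $s_j=u_j+\dots+u_n$. The variable $\sum_ju_jW_{t_j}$ is a function of the first differences. Therefore

$$\prod_{j=0}^n\varphi(u_j)\prod_{j=1}^n\chi(s_j)^{\tau_j}\,\Psi(u;\tau)=\prod_{j=0}^n\tilde\varphi(u_j)\prod_{j=1}^n\tilde\chi(s_j)^{\tau_j}\,\tilde\Psi(u;\tau). \tag{A.10}$$

Suppose that all $\chi(s_j)$ are nonzero. By (C3), this holds for a dense set of admissible frequencies. As all gaps tend to infinity, $\Psi$ and $\tilde\Psi$ have nonzero limits. Dividing (A.10) at $\tau_j+1$ by (A.10) at $\tau_j$ and passing to the limit gives $\chi(s_j)=\tilde\chi(s_j)$. The number $n$ is arbitrary, so the values of $s_j$ obtained in this way are dense in $\mathbb R$. This proves (ii).

Cancelling these factors and using continuity in $u$, we obtain

$$\prod_j\varphi(u_j)\,\Psi(u;\tau)=\prod_j\tilde\varphi(u_j)\,\tilde\Psi(u;\tau) \tag{A.11}$$

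for all admissible $u$ and all integer gaps larger than $m$.

For real $\tau>0$, the function $x^\tau$ is a uniform limit on $[0,1]$ of polynomials divisible by $x^{m+1}$. The operators $P_1$ and $\tilde P_1$ are self-adjoint with spectra in $[0,1]$. The same polynomials in these operators therefore converge in norm to $P_\tau$ and $\tilde P_\tau$. Since (A.2) is linear in each $P_{\tau_j}$, identity (A.11) holds for all positive real gaps.

Now let all gaps tend to zero. Then $\Psi$ and $\tilde\Psi$ tend to one, because $\sum_ju_j=0$. Hence

$$\prod_j\varphi(u_j)=\prod_j\tilde\varphi(u_j), \tag{A.12}$$

and consequently $\Psi=\tilde\Psi$ for all admissible $u$. By Lemma A.1(a), the continuous-time increments of $S$ and $\tilde S$ have the same law.

The variable $S_0$ is constant or has a density that is positive on the interior of its support, which is an interval. It therefore has a unique median. By the ergodic theorem, the sample median of $S_1-S_0,\dots,S_n-S_0$ converges almost surely to $\operatorname{med}(S_0)-S_0$. The process $S-\operatorname{med}(S_0)$ is thus a measurable function of the increments, and the function is the same for both models. Statement 1 of Theorem 2.1 follows, which proves (i).

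Finally, (A.12) with three frequencies shows that $\tilde\varphi/\varphi$ is multiplicative and of modulus one near the origin. Being continuous, it equals $e^{iud}$ there for some $d$. Apply frequencies $u_1,\dots,u_n$ at times $1,\dots,n$, and the frequency $-\sum_ju_j$ at time $n+m+1$. For $u$ near zero, the contributions of the diffusions and of the random walk are nonzero and equal in the two models. Hence

$$\varphi\Big(-\sum_ju_j\Big)\,\mathbb E\,e^{i\sum_ju_jN_j}=\tilde\varphi\Big(-\sum_ju_j\Big)\,\mathbb E\,e^{i\sum_ju_j\tilde N_j},$$

which is the first assertion of (iii). The second follows because a law with an exponential moment is determined by its characteristic function near the origin. □

### A.7. Proof of Corollary 3.1

Write the objective function as $\|\hat\phi-\phi(\theta)\|^2$, where $\|\cdot\|$ is the corresponding Hilbert norm. By (C5) and dominated convergence, $\theta\mapsto\phi(\theta)$ is continuous in this norm. A minimizer therefore exists by (C4).

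The differences of $W$ are a sum of independent stationary mixing sequences, so they are ergodic. The ergodic theorem, Fubini's theorem and dominated convergence give $\|\hat\phi-\phi(\theta_0)\|\to0$ almost surely. By the minimizing property,

$$\|\phi(\hat\theta_T)-\phi(\theta_0)\|\le2\,\|\hat\phi-\phi(\theta_0)\|\to0.$$

Every limit point $\theta^*$ thus satisfies $\phi(\theta^*)=\phi(\theta_0)$. Since characteristic functions are continuous, $\theta^*$ and $\theta_0$ give the same law to the differences. Theorem 2.2 proves the first assertion, and compactness gives the second. □

## References

Bibby, B. M., Skovgaard, I. M. and Sørensen, M. (2005). Diffusion-type models with given marginal distribution and autocorrelation function. *Bernoulli* 11, 191–220.

Brockett, R. W. and Clark, J. M. C. (1980). The geometry of the conditional density equation. In *Analysis and Optimisation of Stochastic Systems*. Academic Press.

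Feuerverger, A. (1990). An efficiency result for the empirical characteristic function in stationary time-series models. *Canadian Journal of Statistics* 18, 155–161.

Fukushima, M. (2014). On general boundary conditions for one-dimensional diffusions with symmetry. *Journal of the Mathematical Society of Japan* 66, 289–316.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50, 303–323.

Gobet, E., Hoffmann, M. and Reiß, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Annals of Statistics* 32, 2223–2253.

Gouriéroux, C. and Jasiak, J. (2023). Dynamic deconvolution and identification of independent autoregressive sources. *Journal of Time Series Analysis* 44, 151–180.

Guerrier, S. and Molinari, R. (2016). On the identifiability of latent models for dependent data. arXiv:1607.05884.

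Hansen, L. P. and Scheinkman, J. A. (1995). Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63, 767–804.

Hansen, L. P., Scheinkman, J. A. and Touzi, N. (1998). Spectral methods for identifying scalar diffusions. *Journal of Econometrics* 86, 1–32.

Itô, K. and McKean, H. P. (1965). *Diffusion Processes and Their Sample Paths*. Springer.

Mitter, S. K. (1979). On the analogy between mathematical problems of non-linear filtering and quantum physics. *Ricerche di Automatica* 10, 163–216.

Rajan, C. S. (2004). Unique decomposition of tensor products of irreducible representations of simple algebraic groups. *Annals of Mathematics* 160, 683–704.

Schell, A. and Oberhauser, H. (2023). Nonlinear independent component analysis for discrete-time and continuous-time signals. *Annals of Statistics* 51, 487–518.

Shiga, T. and Watanabe, S. (1973). Bessel diffusions as a one-parameter family of diffusion processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 27, 37–46.
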